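# The Asymptotic Shot Complexity of Black-Box Variational Quantum Optimization at Nondegenerate Minima

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine, including the leading constant, how many independent noisy function values (shots) are needed to approach a nondegenerate local minimum of a black-box variational quantum objective. Suppose that the two-point parameter-shift rule applies and that shots are unbiased and sub-Gaussian with variance at most $\sigma^2$. If $A$ is the inverse Hessian at the minimizer, then the local minimax cost of an expected optimality gap $\varepsilon$ is asymptotic to $\sigma^2(\sum_i\sqrt{A_{ii}})^2/(2\varepsilon)$ as $\varepsilon\to0$. The lower bound covers all adaptive methods, with no restriction on where they query. Under a strict saddle condition, a Newton-type method without common random numbers reaches a local minimizer from any starting point and attains that minimizer's constant. For a fixed problem and $N$ shots, it takes $O(\log\log N)$ iterations. Dividing parameter-shift shots among the $n$ coordinates in fixed proportions can cost nearly $n$ times as much. We also find the exact constants for every fixed confidence level, for general band-limited objectives, and, in expectation, for binary measurements whose variance varies but does not vanish.

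## 1 Introduction

Most stochastic quasi-Newton methods learn curvature by evaluating one random sample at two points. This use of common random numbers (CRNs) is not available when the noise comes from a physical measurement. Menickelly, Wild and Xie [14] introduced a CRN-free quasi-Newton method, Q-SASS, for this situation. They proved high-probability bounds on its iteration count and observed that curvature saves samples on quantum chemistry problems. Their bounds do not account for the saving, and they note that they give no information-theoretic lower bound.

This leaves two questions. How many samples does their motivating problem require? Is curvature needed to reach that number? We answer both in the limit of high accuracy.

When the oracle returns a whole stochastic gradient, the corresponding theory is classical. Averaged stochastic gradient descent attains the local asymptotic minimax risk without estimating a Hessian [4, 15]. When the oracle returns function values, the method must also decide where to measure, and this changes the answer.

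### 1.1 Motivation – Shots in Variational Quantum Algorithms

A standard variational quantum objective is

$$\phi(x)=\langle\Psi(x)|O|\Psi(x)\rangle,\qquad |\Psi(x)\rangle=V_ne^{-\mathrm ix_nG_n/2}\cdots V_1e^{-\mathrm ix_1G_1/2}|\Psi_0\rangle, \tag{1}$$

where the $V_i$ are fixed unitaries and the $G_i$ are Hermitian with $G_i^2=I$. One execution of the circuit, called a shot, gives an unbiased estimate of $\phi(x)$. Derivatives follow from the parameter-shift rule [16],

$$\partial_i\phi(x)=\tfrac12\left[\phi(x+\tfrac\pi2e_i)-\phi(x-\tfrac\pi2e_i)\right]. \tag{2}$$

The allocation program of [14] divides shots among the coordinates according to their standard deviations. Related rules appear in [8, 11]. Van Straaten and Koczor [20] optimize the allocation for a natural gradient step, with weights that involve the inverse metric. These works fix the form of the estimator in advance.

Lower bounds for unrestricted methods are harder, since a shot far from $x$ can be informative about many partial derivatives at once. Theis [17] found optimal shift rules for a single partial derivative by convex duality, and set aside the savings possible from estimating several together. Coyle et al. [3] give a Cramér–Rao bound for small shifts, based on a local linearization. Harrow and Napp [9] obtain $O(n^2/(\lambda\varepsilon))$ shots on a known $\lambda$-strongly convex region, for a normalized observable. They show that stochastic gradient descent is optimal up to a constant on one specific family.

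The closest instance-dependent result is that of Yu et al. [21]. For quadratics with Hessian $H$, unit noise, and queries in the unit ball, the optimal gap after $N$ queries is asymptotic to $(\operatorname{tr}H^{-1/2})^2/(2N)$ when $H$ is known. They attain it within a constant factor when $H$ is unknown. Hessian-dependent bounds for smooth strongly convex functions, tight up to constants, appear in [22]. Those function classes do not capture (1).

### 1.2 Our Contributions

Let $A$ be the inverse Hessian at a nondegenerate local minimizer of (1), and let shots be unbiased and sub-Gaussian with variance at most $\sigma^2$.

1. **Exact complexity.** As $\varepsilon\to0$, the local minimax number of shots for expected gap $\varepsilon$ is asymptotic to
$$\frac{\sigma^2}{2\varepsilon}\Big(\sum_{i=1}^n\sqrt{A_{ii}}\Big)^2 .$$
For failure probability $\delta$, the squared sum is replaced by an explicit Gaussian quantile. Theorem 1 proves both statements and extends them to band-limited objectives.

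2. **An optimal method.** Under a strict saddle condition, a CRN-free method attains these constants without knowing the minimizer or the Hessian (Theorem 2). For the expected gap, the upper and lower bounds have remainder $N^{-7/6}$ times a polynomial in the problem parameters (Theorems 2 and 3).

3. **The value of curvature.** Uniformly allocated parameter-shift gradients give at best $n\operatorname{tr}A$ in place of the squared sum (Proposition 7). Every fixed allocation loses a factor arbitrarily close to $n$ on some objective.

4. **Binary measurements.** For $\pm1$ outcomes with $\|\phi\|_\infty<1$, we find the exact constant for the expected gap under the true variance $1-\phi(x)^2$ (Theorem 5).

The squared sum is at most $n^2\|A\|$, the quantity in the bound of [9], and can be nearly $n^2$ times smaller. The guarantee for Q-SASS needs function estimates of accuracy below $\varepsilon$, each costing order $\varepsilon^{-2}$ shots.

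The main new ingredient is Lemma 4, a converse to Bernstein's inequality for vector-valued functions. It shows that, for locating a minimizer, a shot taken anywhere is worth no more than one noisy directional derivative.

Section 2 gives the setting, Section 3 the algorithm, and Section 4 the analysis. Section 5 concludes.

## 2 Problem Setting and Oracles

We write $\|\cdot\|$ for Euclidean and operator norms, $\|z\|_A^2=z^TAz$, and $\langle U,T\rangle=\operatorname{tr}(UT^T)$.

Let $\mathcal T$ be the span of the products $\prod_ip_i(x_i)$ with $p_i\in\{1,\cos,\sin\}$. It contains every objective (1). For a norm $h$ on $\mathbb R^n$, let $\mathcal B_h$ consist of the bounded smooth functions $p$ for which every restriction $t\mapsto p(x+tv)$ extends to an entire function of exponential type at most $h(v)$.

**Assumption 1.** We have $\phi\in\mathcal C$ and $\|\phi\|_\infty\le1$, where either $\mathcal C=\mathcal T$ and $h=\|\cdot\|_1$ (the *trigonometric case*), or $\mathcal C=\mathcal B_h$ for a known norm $h$ (the *band-limited case*).

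In both cases $\mathcal C$ is a translation-invariant subspace of $\mathcal B_h$. The second case includes analog gates $\exp(-\frac{\mathrm i}2(G_0+\sum_ix_iG_i))$ with linearly independent generators, for which $h(v)=\|\sum_iv_iG_i\|$.

**Assumption 2 (Shot oracle).** A query at $x$ returns $f(x,\Xi)$, independent of the past given $x$. It has mean $\phi(x)$ and variance at most $\sigma^2$. For some $b\ge\sigma>0$, it satisfies $\mathbb E e^{\lambda(f(x,\Xi)-\phi(x))}\le e^{\lambda^2b^2/2}$ for all real $\lambda$.

The *Gaussian oracle* adds $\mathcal N(0,\sigma^2)$ noise. The *binary oracle* returns $\pm1$ and satisfies the assumption with $\sigma=b=1$. It describes measuring one randomly sampled Pauli term of a normalized observable, as in [9].

We use the classical interpolation formula for bounded functions of exponential type [2, Chapter 11], which also underlies the shift rules of [18]. Put $\tau_k=(2k+1)\pi/2$, so that $\sum_{k\in\mathbb Z}\tau_k^{-2}=1$. For $p\in\mathcal B_h$ and $v\ne0$,

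$$v^T\nabla p(x)=h(v)\sum_{k\in\mathbb Z}(-1)^k\tau_k^{-2}\,p\big(x+\tau_kv/h(v)\big). \tag{3}$$

Thus a derivative along $v$ with $h(v)=1$ can be estimated about as precisely as a function value. Spending fractions $w_j$ of the shots on such directions $v_j$ gives the information matrix $\sum_jw_jv_jv_j^T$ for the gradient.

**Definition.** Let $\mathcal M=\operatorname{conv}\{vv^T:h(v)=1\}$, and let $\mathcal M_+$ be its positive definite members. For $A\succ0$ and $\delta\in(0,1)$, let $q_\delta(A,M)$ be the $(1-\delta)$-quantile of $\|W\|_A^2$, where $W\sim\mathcal N(0,M^{-1})$. Define

$$\Gamma(A)=\min_{M\in\mathcal M_+}\operatorname{tr}(AM^{-1}),\quad \Lambda(A)=\min_{M\in\mathcal M_+}\lambda_{\max}(AM^{-1}),\quad Q_\delta(A)=\min_{M\in\mathcal M_+}q_\delta(A,M).$$

**Proposition 1.** *The minima are attained. They are nondecreasing, continuous and homogeneous of degree one in $A$, and $Q_\delta$ is continuous in $\delta$. For $\delta\le1/20$ and a universal $c>0$,*
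$$c\big(\Gamma+\Lambda\ln\tfrac1\delta\big)\le Q_\delta\le4\Gamma+6\Lambda\ln\tfrac1\delta .$$
*In the trigonometric case one may take $M=\operatorname{diag}(w)$ with $w$ a probability vector, and*
$$\Gamma(A)=\Big(\sum_i\sqrt{A_{ii}}\Big)^2,\qquad \Lambda(A)=\max\{\operatorname{tr}(AX):X\succeq0,\ X_{ii}=1\}. \tag{4}$$
*The optimal weights for $\Gamma$ are $w_i\propto\sqrt{A_{ii}}$.*

The proof is in Appendix A. The program for $\Lambda$ is the semidefinite relaxation familiar from the maximum cut problem.

**Scaling.** Rescaling $x$ by a scalar multiplies the inverse Hessian and $\mathcal M$ by the same factor, so it leaves $\Gamma$, $\Lambda$ and $Q_\delta$ unchanged. From now on we scale so that $h(v)\le\|v\|$. In the trigonometric case the scale factor is $\sqrt n$, and explicit formulas for that case are still written in the original variables.

Iterating (3) along a line gives $|\partial_v^kp|\le h(v)^k\|p\|_\infty$. A symmetric multilinear form on Euclidean space attains its norm on the diagonal, so

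$$\|\nabla^kp(x)\|\le\|p\|_\infty\qquad(p\in\mathcal C,\ k\ge1). \tag{5}$$

Also $\Gamma(A)\le n\operatorname{tr}A$, since equal weights on the directions $e_i/h(e_i)$ give $M\succeq I/n$.

A bounded objective cannot be globally strongly convex. For convergence from arbitrary starting points we use a strict saddle condition, as in [6].

**Assumption 3.** For a known $\beta\in(0,1]$, if $\|\nabla\phi(x)\|\le\beta^2$, then $|\lambda_{\min}(\nabla^2\phi(x))|\ge\beta$.

By compactness, every $\phi\in\mathcal T$ with nondegenerate critical points satisfies this for some $\beta$. Below, $P$ denotes a quantity bounded by a fixed polynomial in $n$, $1/\beta$ and $b$. Its value may change between occurrences.

## 3 A CRN-Free Algorithm with Curvature-Aware Sampling

Sampling the nodes in (3) independently would add a constant to the variance, so we stratify. Divide $[0,1)$ into consecutive intervals of lengths $\tau_k^{-2}$, in the order $k=0,-1,1,-2,\dots$. On interval $k$, set $\tau(u)=\tau_k$ and $s(u)=(-1)^k$. Let the $u_t$ be independent and uniform on $[(t-1)/m,t/m)$, and define

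$$D(x,v,m)=\frac{h(v)}m\sum_{t=1}^ms(u_t)\,f\big(x+\tau(u_t)v/h(v),\Xi_t\big).$$

In the trigonometric case with $v=e_i$, periodicity reduces all nodes to the two in (2).

**Lemma 2.** *If $0<h(v)\le1$, then $D(x,v,m)$ has mean $v^T\nabla\phi(x)$ and variance at most $(\sigma^2+5m^{-1/2})/m$. It is an average of independent terms that, after centering, are sub-Gaussian with variance proxy $b^2+1$.*

*Proof.* The mean follows from (3). Given $u_t$, a term has mean in $[-1,1]$, so Hoeffding's lemma gives the proxy. Its variance is at most $\sigma^2$ if $\tau$ is constant on its stratum, and at most $\sigma^2+1$ otherwise. The intervals after the first $2k$ have total length at most $1/(4k)$. Hence at most $2k+m/(4k)$ strata are of the second kind. Take $k=\lceil\sqrt m\rceil$. ∎

Let $g(x,m)=(D(x,e_i,m))_{i=1}^n$. To learn curvature we apply the same rule to fresh gradient estimates, as in [13]:

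$$y_j=\frac{h(e_j)}m\sum_{t=1}^ms(u_t)\,g\big(x+\tau(u_t)e_j/h(e_j),1\big),\qquad Y=[y_1,\dots,y_n],\qquad B=\tfrac12(Y+Y^T).$$

Differentiating (3) gives the secant equation $\mathbb Ey_j=\nabla^2\phi(x)e_j$. It holds exactly although the displacements are large, so no CRNs are needed. To *measure at $x$* means to compute $g=g(x,m)$ and $B$. This costs $(n^2+n)m$ shots.

**Algorithm 1.** *Input:* $x_0$, $\beta$, and a budget $N$. Set $x=x_0$, $m=\lceil N^{3/4}\rceil$ and $K=\lceil\log_2\log_2N\rceil$.

1. **Search.** Measure at $x$.
   - If $\|g\|>3\beta^2/128$, set $x\leftarrow x-g$ and repeat Step 1.
   - Otherwise, if $\lambda_{\min}(B)\le0$, set $x\leftarrow x+\beta u$ for a corresponding unit eigenvector $u$, and repeat Step 1.
   - Otherwise go to Step 2.
2. **Refine.** Repeat $K$ times: set $x\leftarrow x-B^{-1}g$ and measure at the new $x$.
3. **Allocate.** Choose $M=\sum_{j=1}^Jw_jv_jv_j^T\in\mathcal M_+$ attaining $\Gamma(B^{-1})$ (*mean version*) or $Q_\delta(B^{-1})$ (*quantile version*), with $h(v_j)=1$ and $J\le n^2+1$. Let $N'$ be the unused budget minus $J(m+1)$, and put $m_j=\lceil w_jN'\rceil+m$.
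4. **Final step.** Compute $\hat g=M^{-1}\sum_jw_jv_jD(x,v_j,m_j)$ and return $\hat x=x-B^{-1}\hat g$.

If the budget runs out, or if $B$ is not positive definite after Step 1, the algorithm returns its current point.

The bound on $J$ is Carathéodory's theorem. Step 4 is a one-step estimator in the sense of Le Cam [19, Section 5.7]. For (1), the mean version spends almost all its shots on one parameter-shift gradient, giving coordinate $i$ a share proportional to $\sqrt{(B^{-1})_{ii}}$. In other cases Step 3 is a finite-dimensional optimization problem, whose arithmetic cost we do not count.

## 4 Analysis and Complexity Results

### 4.1 General analysis framework

Fix $\phi\in\mathcal C$ with $\|\phi\|_\infty<1$, and a local minimizer $x^*$ with $H=\nabla^2\phi(x^*)\succeq2\beta I$. Let $A=H^{-1}$, and let $V$ be the closed ball of radius $\beta$ around $x^*$. For $0<\rho\le\beta^3/128$ with $\|\phi\|_\infty+\rho<1$, define

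$$\mathcal P_\rho=\{\psi\in\mathcal C:\|\psi-\phi\|_\infty\le\rho\},\qquad \Delta_\psi(x)=\psi(x)-\min_V\psi .$$

A *method* is any randomized rule that adaptively takes $N$ shots anywhere in $\mathbb R^n$ and returns $\hat x\in V$. It may know $\phi$, $x^*$ and $\rho$, while the true objective $\psi\in\mathcal P_\rho$ is unknown.

Let $N_\rho(\varepsilon)$ be the least $N$ for which some method achieves $\mathbb E\Delta_\psi(\hat x)\le\varepsilon$ for every $\psi\in\mathcal P_\rho$ and every oracle for $\psi$ satisfying Assumption 2. Define $N_\rho(\varepsilon,\delta)$ in the same way by $\mathbb P(\Delta_\psi(\hat x)>\varepsilon)\le\delta$. We write $N_\rho\simeq c/\varepsilon$ if $\liminf_{\varepsilon\to0}\varepsilon N_\rho$ and $\limsup_{\varepsilon\to0}\varepsilon N_\rho$ both tend to $c$ as $\rho\to0$.

**Theorem 1 (Local shot complexity).** *In this setting, for both cases of Assumption 1 and every $\delta\in(0,1)$,*
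$$N_\rho(\varepsilon)\simeq\frac{\sigma^2\,\Gamma(A)}{2\varepsilon},\qquad N_\rho(\varepsilon,\delta)\simeq\frac{\sigma^2\,Q_\delta(A)}{2\varepsilon}.$$

The proof is completed in Section 4.3. The lower bounds rest on three lemmas. The first is a matrix form of Elfving's duality for experimental designs [5]. Let
$$\mathcal U=\{U\in\mathbb R^{n\times n}:\|Uv\|\le h(v)\text{ for all }v\}.$$

**Lemma 3.** *(a) For $G\succ0$, we have $\sqrt{\Gamma(G)}=\max_{U\in\mathcal U}\langle U,G^{1/2}\rangle$.*

*(b) If $C$ is symmetric and $\operatorname{tr}(GC)\ge\Gamma(G)$ for all $G\succ0$, then $C\succeq M^{-1}$ for some $M\in\mathcal M_+$.*

*Proof.* (a) Let $T=G^{1/2}$ and let $\nu$ be the maximum. For $U\in\mathcal U$ and $M\in\mathcal M_+$ we have $\operatorname{tr}(UMU^T)\le1$. Hence
$$\langle U,T\rangle=\langle UM^{1/2},TM^{-1/2}\rangle\le\sqrt{\operatorname{tr}(GM^{-1})}.$$

Conversely, $\mathcal U$ is the polar of the compact symmetric set $\{av^T:\|a\|=h(v)=1\}$. By the bipolar theorem, $T/\nu$ is a convex combination $\sum_jw_ja_jv_j^T$ of its members. Since $T$ is invertible, $M=\sum_jw_jv_jv_j^T$ is positive definite. Then
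$$\operatorname{tr}(GM^{-1})=\nu\sum_jw_ja_j^TTM^{-1}v_j\le\nu\Big(\sum_jw_j\|TM^{-1}v_j\|^2\Big)^{1/2}=\nu\sqrt{\operatorname{tr}(GM^{-1})}.$$

(b) Let $\mathcal K$ be the set of $C'$ such that $C'\succeq M^{-1}$ for some $M\in\mathcal M_+$. Equivalently, $\begin{pmatrix}C'&I\\I&M\end{pmatrix}\succeq0$ for some $M$ in the compact convex set $\mathcal M$. So $\mathcal K$ is closed and convex.

If $C\notin\mathcal K$, some symmetric $G$ satisfies $\operatorname{tr}(GC)<\inf_{C'\in\mathcal K}\operatorname{tr}(GC')$. Since $\mathcal K$ is closed under adding positive semidefinite matrices, $G\succeq0$. Adding a small multiple of $I$ makes $G\succ0$ and preserves the strict inequality. The infimum is then $\Gamma(G)$, a contradiction. ∎

By (3), a map into the unit ball with components in $\mathcal C$ has its Jacobian in $\mathcal U$. The next lemma says that nothing else restricts the Jacobian.

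**Lemma 4.** *For every $U\in\mathcal U$ there is $F:\mathbb R^n\to\mathbb R^n$, with components in $\mathcal C$, such that $\|F(x)\|\le1$ for all $x$ and the Jacobian satisfies $F'(x^*)=U$.*

*Proof.* Translate so that $x^*=0$.

In the trigonometric case, the columns $u_i$ of $U$ have norm at most one. In $\mathbb R\times\mathbb R^n\times\mathbb R$, put $e=(1,0,0)$ and $\bar u_i=(0,u_i,\sqrt{1-\|u_i\|^2})$. The matrix
$$R_i(t)=I+(\cos t-1)(ee^T+\bar u_i\bar u_i^T)+\sin t\,(\bar u_ie^T-e\bar u_i^T)$$
is a rotation in the plane of $e$ and $\bar u_i$. Let $F(x)$ be the middle block of the unit vector $R_n(x_n)\cdots R_1(x_1)e$. Its components lie in $\mathcal T$. Since $R_i(0)=I$ and $R_i'(0)e=\bar u_i$, we have $F'(0)=U$.

In the band-limited case, let $F(x)=\omega(\|Ux\|^2)\,Ux$, where $\omega(z)=\sin\sqrt z/\sqrt z$. Then $\|F(x)\|=|\sin\|Ux\||\le1$ and $F'(0)=U$. The function $\omega$ is entire, with $|\omega(z)|\le e^{\sqrt{|z|}}$. Along the line $x+tv$, its argument is a quadratic polynomial in $t$. For complex $t$, that polynomial has modulus at most $(\|Ux\|+|t|\|Uv\|)^2$. The exponential type is therefore at most $\|Uv\|\le h(v)$. ∎

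The third lemma turns a nearly optimal point into a gradient estimate.

**Lemma 5.** *Put $\eta=7\rho\beta^{-5/2}$. Each $\psi\in\mathcal P_\rho$ is strongly convex on $V$, and its minimizer $x_\psi$ there satisfies $\|x_\psi-x^*\|\le2\rho/\beta$. There is a continuous map $\hat x\mapsto\tilde g$ on $V$, independent of $\psi$, such that*
$$\|\tilde g-\nabla\psi(x^*)\|_A\le\sqrt{2\Delta_\psi(\hat x)/(1-\eta)}+\eta\rho. \tag{6}$$

*Proof.* Take $x^*=0$. By (5), $\nabla^2\psi\succeq(\beta/2)I$ on $V$ and $\|\nabla\psi(0)\|\le\rho$. Thus $\|x_\psi\|\le2\rho/\beta$ and $\nabla\psi(x_\psi)=0$. Expanding this equation at zero gives
$$\|Hx_\psi+\nabla\psi(0)\|\le\tfrac12\|x_\psi\|^2+\rho\|x_\psi\|\le4\rho^2/\beta^2 .$$
The $A$-norm of this vector is therefore at most $\eta\rho$.

Let $\tilde x$ be the projection of $\hat x$, in the $H$-norm, onto the ball $\|x\|\le2\rho/\beta$. Set $\tilde g=-H\tilde x$ and $d=\|\tilde x-x_\psi\|_H$. Then $\|\tilde g-\nabla\psi(0)\|_A\le d+\eta\rho$. Moreover, $d\le\|\hat x-x_\psi\|_H$ and $d\le4\rho/\beta$.

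Choose $z\in[x_\psi,\hat x]$ with $\|z-x_\psi\|_H=d$. On $[x_\psi,z]$,
$$\|\nabla^2\psi-H\|\le2\rho/\beta+4\rho\beta^{-3/2}+\rho\le\eta\beta .$$
Convexity now gives $\Delta_\psi(\hat x)\ge\Delta_\psi(z)\ge(1-\eta)d^2/2$. ∎

### 4.2 Upper bounds

In this subsection, $\phi$ is the objective given to Algorithm 1 and $x^*$ is the local minimizer that it finds. We impose Assumptions 1 and 2. We also require either Assumption 3 or the initial condition

$$\|\nabla\phi(x_0)\|\le\beta^2/128,\qquad\nabla^2\phi(x_0)\succeq\beta I. \tag{7}$$

Put $\zeta=N^{-1/3}$.

**Proposition 6.** *For $N\ge P$ there is an event $\mathcal E$, determined by Steps 1–2 and of probability at least $1-\exp(-N^{1/12}/P)$, on which the following hold. These steps use $O(\beta^{-4}+\log\log N)$ measurements, and $N-N'\le PN^{5/6}$. There is a local minimizer $x^*$, determined by these steps, whose Hessian $H$ satisfies $H\succeq\frac78\beta I$. The final $x$ and $B$ satisfy*
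$$\|x-x^*\|\le6\zeta/\beta,\qquad\|B-\nabla^2\phi(x)\|\le\zeta,\qquad\tfrac\beta2I\preceq B\preceq2I .$$

The proof is deferred to Appendix B.

**Theorem 2 (Performance of Algorithm 1).** *Under the assumptions of this subsection, let $A=\nabla^2\phi(x^*)^{-1}$.*

*(a) For $N\ge P$, conditionally on any history of Steps 1–2 in $\mathcal E$, the mean version satisfies*
$$\mathbb E|\phi(\hat x)-\phi(x^*)|\le\frac{\sigma^2\Gamma(A)}{2N}+PN^{-7/6},\qquad\mathbb E\|\hat x-x^*\|^3\le PN^{-3/2}.$$

*(b) Let $\gamma>0$. For $N\ge N_0(n,h,\beta,\sigma,b,\delta,\gamma)$, the quantile version satisfies, with probability at least $1-\delta$,*
$$\|\hat x-x^*\|\le\beta/2\qquad\text{and}\qquad|\phi(\hat x)-\phi(x^*)|\le(1+\gamma)\frac{\sigma^2Q_\delta(A)}{2N}.$$

*Proof.* Condition on a history in $\mathcal E$, and let $\xi=\hat g-\nabla\phi(x)$. By Lemma 2 and $m_j\ge\max\{w_jN',m\}$,
$$\mathbb E\xi=0,\qquad\operatorname{Cov}\xi\preceq\frac{\sigma^2+5m^{-1/2}}{N'}M^{-1}. \tag{8}$$
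More precisely, $\xi=\sum_tc_tX_t$, where the $X_t$ are independent, centered and sub-Gaussian with proxy $b^2+1$. A shot in direction $v_j$ has $c_t=w_jM^{-1}v_j/m_j$, so $\sum_tc_tc_t^T\preceq M^{-1}/N'$.

Write $\hat x-x^*=r-B^{-1}\xi$, where $r=x-x^*-B^{-1}\nabla\phi(x)$. By (5) and Proposition 6,
$$\|r\|\le\frac2\beta\Big(\zeta\|x-x^*\|+\tfrac12\|x-x^*\|^2\Big)\le\frac{48\zeta^2}{\beta^3},\qquad\|B-H\|\le\frac{7\zeta}\beta .$$
Taylor's theorem gives
$$\Big|\phi(\hat x)-\phi(x^*)-\tfrac12\|\hat x-x^*\|_H^2\Big|\le\tfrac16\|\hat x-x^*\|^3. \tag{9}$$

(a) We have $\operatorname{tr}M^{-1}\le2\Gamma(B^{-1})\le4n^2/\beta$. Each coordinate of $\xi$ is thus sub-Gaussian with proxy $P/N$, which proves the third-moment bound.

Put $\kappa=8\zeta/\beta^2$, so that $B\succeq(1-\kappa)H$. Then $B^{-1}HB^{-1}\preceq B^{-1}/(1-\kappa)$ and $\Gamma(B^{-1})\le\Gamma(A)/(1-\kappa)$. By (8),
$$\mathbb E\|\hat x-x^*\|_H^2\le\|r\|^2+\frac{(\sigma^2+5m^{-1/2})\,\Gamma(A)}{(1-\kappa)^2N'}\le\frac{\sigma^2\Gamma(A)}N+PN^{-7/6}.$$
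Now apply (9).

(b) We have $q_\delta(B^{-1},M)=Q_\delta(B^{-1})\le(2/\beta)Q_\delta(I)$. The left side is at least a positive multiple of $\|M^{-1}\|$, so $\|M^{-1}\|$ is bounded independently of $N$. Hence $\max_t\|c_t\|=O(1/N)$.

Take a sequence of objectives, oracles and histories in $\mathcal E$, with $N\to\infty$, that realizes the limit superior of the worst conditional failure probability. Pass to a subsequence on which
$$A\to A_\infty,\qquad M\to M_\infty\in\mathcal M_+,\qquad N\operatorname{Cov}\xi\to C_\infty\preceq\sigma^2M_\infty^{-1}.$$
Then $B^{-1}\to A_\infty$, and continuity gives $q_\delta(A_\infty,M_\infty)=Q_\delta(A_\infty)$.

Lyapunov's central limit theorem gives $\sqrt N\xi\Rightarrow Z\sim\mathcal N(0,C_\infty)$. Since $\sqrt Nr\to0$, (9) shows that $2N|\phi(\hat x)-\phi(x^*)|\Rightarrow\|Z\|_{A_\infty}^2$. This limit is stochastically at most $\sigma^2\|W\|_{A_\infty}^2$, where $W\sim\mathcal N(0,M_\infty^{-1})$. The limiting failure probability is therefore at most
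$$\mathbb P\big(\|W\|_{A_\infty}^2\ge(1+\gamma)\,q_\delta(A_\infty,M_\infty)\big)<\delta .$$
Since $\mathbb P(\mathcal E^c)\to0$ uniformly, the claim follows. ∎

Thus finding the basin and learning its curvature use a vanishing fraction of the shots. Each measurement is one batch of queries, so the number of exchanges with the device is $O(\beta^{-4}+\log\log N)$.

### 4.3 Lower bounds

We return to the setting of Section 4.1. Throughout Theorems 3 and 4, $\rho=N^{-1/3}$, with $N$ large enough that $\rho\le\beta^3/128$ and $\|\phi\|_\infty+\rho<1$. In (6) we then have $\eta\to0$ and $\sqrt N\eta\rho\to0$.

**Theorem 3 (Expected gap).** *Consider the Gaussian oracle with $\sigma_0=\sigma$, or the binary oracle with $\sigma_0^2=1-(\|\phi\|_\infty+\rho)^2$. Every method using $N$ shots satisfies*
$$R:=\sup_{\psi\in\mathcal P_\rho}\mathbb E\Delta_\psi(\hat x)\ge\frac{\sigma_0^2\Gamma(A)}{2N}-PN^{-7/6}.$$

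*Proof.* We use the van Trees argument [7]. Let $F$ have components in $\mathcal C$ and satisfy $\|F\|\le1$ everywhere. Put $U=F'(x^*)$ and $a=\rho/(2\sqrt n)$. For $\theta\in[-a,a]^n$, define
$$\psi_\theta=(1-\rho/2)\phi+\theta^TF .$$
Then $\psi_\theta\in\mathcal P_\rho$ and $\nabla\psi_\theta(x^*)=U^T\theta$. Give $\theta$ the density $\prod_ia^{-1}\cos^2(\pi\theta_i/(2a))$, whose Fisher information is $(\pi/a)^2I$.

Let $S$ be the $\theta$-gradient of the log joint density of $\theta$ and the transcript. Write $v_\theta(x)$ for the variance of a shot at $x$. For both oracles, $S$ is the prior score plus the martingale differences
$$\frac{f_t-\psi_\theta(x_t)}{v_\theta(x_t)}F(x_t),\qquad t=1,\dots,N,$$
where $x_t$ and $f_t$ are the queries and answers. Hence
$$\mathbb E\|S\|^2\le\iota N+4\pi^2n^2\rho^{-2},\qquad\text{where }\ \iota=\sup_{x,\theta}\frac{\|F(x)\|^2}{v_\theta(x)} .$$

The prior density vanishes on the boundary of the cube. Integration by parts in $\theta$ therefore gives
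$$\mathbb E\big[(\tilde g-U^T\theta)S^T\big]=U^T. \tag{10}$$
Multiply by $A^{1/2}$, take traces, and apply the Cauchy–Schwarz inequality. Combining the result with (6) and Minkowski's inequality, we obtain
$$\sqrt{\frac{2R}{1-\eta}}+\eta\rho\ge\frac{\langle U,A^{1/2}\rangle}{\sqrt{\iota N+4\pi^2n^2\rho^{-2}}}. \tag{11}$$

By Lemmas 3(a) and 4, we can choose $F$ so that the numerator is $\sqrt{\Gamma(A)}$. Also $\iota\le\sigma_0^{-2}$. Substituting $\rho=N^{-1/3}$ and using $\Gamma(A)\le n^2/\beta$ proves the claim. ∎

**Remark.** In the trigonometric case these hard instances come from circuits with only $O(n)$ additional qubits. We use the standard representation of rotations by anticommuting observables [10]. Take $n+3$ anticommuting Hermitian involutions $E_k$, and write $E(z)=\sum_kz_kE_k$. Pad the vectors in Lemma 4 with one zero.

In a state with $E(e)=1$, the vector of means of the $E_k$ is $e$. The gate with involutory generator $\mathrm iE(\bar u_i)E(e)$ acts on that vector as $R_i$. Measuring $E(z)$ for $z=(0,2\theta/\rho,0,\sqrt{1-\|2\theta/\rho\|^2})$ gives a $\pm1$ outcome with mean $2\theta^TF(x)/\rho$. If $\phi$ has the form (1) with $O^2=I$, let a control qubit select this circuit with probability $\rho/2$ and the original circuit otherwise. The result has the form (1) and mean $\psi_\theta$.

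The expected gap depends on a single weighted trace of the error covariance. For a quantile we must control the whole covariance matrix, so we use many maps $F$ at once.

**Theorem 4 (Fixed confidence).** *Consider the Gaussian oracle, and let $0<c<\sigma^2Q_\delta(A)/2$. For all sufficiently large $N$, every method using $N$ shots has*
$$\sup_{\psi\in\mathcal P_\rho}\mathbb P\big(\Delta_\psi(\hat x)>c/N\big)>\delta .$$

*Proof.* Choose $\delta'>\delta$ and $\gamma\in(0,1)$ such that $2c<\alpha\sigma^2Q_{\delta'}(A)$, where $\alpha=(1-\gamma)^2/(1+\gamma)$. The set $\mathcal U$ is a symmetric convex body. So there are finitely many $U_j\in\mathcal U$ whose convex hull contains $(1-\gamma)\mathcal U$. Take the corresponding $F_j$ from Lemma 4, and set
$$\psi=\phi+\sum_j\theta_j^TF_j,\qquad\theta_j\sim\mathcal N\Big(0,\frac{n\sigma^2}{\gamma N}I\Big)\ \text{independently}.$$
The probability that $\psi\notin\mathcal P_\rho$ tends to zero.

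Condition on the transcript, including the method's random choices. The choice of query points contributes no $\theta$-dependent factor to the likelihood, so the posterior is Gaussian. The $j$th diagonal block of its precision matrix is
$$\Pi_j=\sigma^{-2}\Big(\frac{\gamma N}nI+\sum_{t=1}^NF_j(x_t)F_j(x_t)^T\Big),\qquad\operatorname{tr}\Pi_j\le\frac{(1+\gamma)N}{\sigma^2}.$$

Let $C$ be the posterior covariance of $\nabla\psi(x^*)=\sum_jU_j^T\theta_j$. Conditioning further on all blocks except the $j$th shows that $C\succeq U_j^T\Pi_j^{-1}U_j$. For any $G\succ0$, the Cauchy–Schwarz inequality gives
$$\langle U_j,G^{1/2}\rangle^2=\langle\Pi_j^{1/2},\Pi_j^{-1/2}U_jG^{1/2}\rangle^2\le\operatorname{tr}\Pi_j\cdot\operatorname{tr}(GC).$$
Maximizing over $j$ and using Lemma 3(a), we find that $\operatorname{tr}(GC)\ge\alpha\sigma^2\Gamma(G)/N$ for all $G\succ0$. By Lemma 3(b), every transcript admits some $M\in\mathcal M_+$ with
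$$C\succeq\frac{\alpha\sigma^2}NM^{-1}. \tag{12}$$

Anderson's inequality [1] states that translating a symmetric convex set cannot increase its measure under a centered Gaussian. Together with (12), it gives
$$\mathbb P\Big(\|\tilde g-\nabla\psi(x^*)\|_A^2>\frac{\alpha\sigma^2Q_{\delta'}(A)}N\ \Big|\ \text{transcript}\Big)\ge\delta'.$$
For large $N$ and $\psi\in\mathcal P_\rho$, this event implies $\Delta_\psi(\hat x)>c/N$ by (6). So the joint probability that $\psi\in\mathcal P_\rho$ and $\Delta_\psi(\hat x)>c/N$ is at least $\delta'-o(1)>\delta$. ∎

Inequality (12) explains why directional shift rules suffice. Under this prior, every adaptive experiment leaves at least as much uncertainty about the gradient as some directional design does, in all directions at once and up to the factor $\alpha$.

*Proof of Theorem 1.* For fixed $\rho$, we have $\mathcal P_{N^{-1/3}}\subseteq\mathcal P_\rho$ once $N$ is large. Theorems 3 and 4 with the Gaussian oracle give the lower bounds.

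For the upper bounds, start Algorithm 1 at $x^*$. Every $\psi\in\mathcal P_\rho$ satisfies Assumption 1 and (7) there. The minimizer found is $x_\psi$, since by Appendix B it lies within $\beta/16$ of the starting point. If $\hat x\notin V$, return $x^*$ instead. In the mean version, this event and $\mathcal E^c$ have probability $o(1/N)$ by Theorem 2(a) and Proposition 6, and $\Delta_\psi\le2$ always. In the quantile version, the event in Theorem 2(b) already implies $\hat x\in V$.

Theorem 2 thus gives the stated constants with $A$ replaced by $\nabla^2\psi(x_\psi)^{-1}$. This matrix tends to $A$ uniformly as $\rho\to0$, by (5) and Lemma 5. ∎

We next quantify the loss from allocating shots without regard to curvature.

**Proposition 7.** *Consider the trigonometric case with the Gaussian oracle. Suppose a method sees only gradient estimates based on (2), at points and with batch sizes of its choice, and that each batch is divided among the coordinates in fixed proportions $w_i>0$. Then*
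$$\liminf_{N\to\infty}\ 2N\sup_{\psi\in\mathcal P_\rho}\mathbb E\Delta_\psi(\hat x)\ge\sigma^2\sum_i\frac{A_{ii}}{w_i}.$$

*Proof.* In the proof of Theorem 3, take $F_i(x)=n^{-1/2}\sin(x_i-x_i^*)$, so that $U=n^{-1/2}I$. An estimate of $\partial_i\psi_\theta$ from $k$ shots is Gaussian with variance at least $\sigma^2/k$. Its mean depends on $\theta$ only through $n^{-1/2}\theta_i\cos(x_i-x_i^*)$. Hence
$$\mathbb ESS^T\preceq\operatorname{diag}\Big(\frac{w_iN}{n\sigma^2}+\frac{\pi^2}{a^2}\Big).$$
By (10), the second-moment matrix of $\tilde g-U^T\theta$ is at least $U^T(\mathbb ESS^T)^{-1}U$. Take its trace against $A$ and apply (6) with $\rho=N^{-1/3}$. ∎

For constant variance, the allocation of [14] is uniform, and the bound is $\sigma^2n\operatorname{tr}A$. For any fixed $w$, relabel the coordinates so that $w_1\le1/n$, and take
$$\phi(x)=-\frac1{2n}\Big(\mu\cos x_1+\sum_{i\ge2}\cos x_i\Big).$$
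As $\mu\downarrow0$, the ratio of $\sum_iA_{ii}/w_i$ to $\Gamma(A)$ at $x^*=0$ tends to $1/w_1\ge n$.

### 4.4 Binary measurements

For binary outcomes, Theorems 2 and 3 differ asymptotically by the factor $1-\|\phi\|_\infty^2$. We now close this gap in the trigonometric case.

A *shift rule* is a finite family of pairs $(z_j,c_j)\in\mathbb R^n\times\mathbb R^n$ such that $\nabla p(0)=\sum_jc_jp(z_j)$ for all $p\in\mathcal T$. Put $\varsigma(x)=\sqrt{1-\phi(x)^2}$ and

$$\Gamma_\phi=\Big(\min_{\text{shift rules}}\ \sum_j\varsigma(x^*+z_j)\,\|c_j\|_A\Big)^2 .$$

**Theorem 5.** *In the setting of Section 4.1, suppose that $\mathcal C=\mathcal T$ and that the oracle is binary. Then*
$$N_\rho(\varepsilon)\simeq\frac{\Gamma_\phi}{2\varepsilon},\qquad(1-\|\phi\|_\infty^2)\,\Gamma(A)\le\Gamma_\phi\le\Gamma(A).$$

*Proof.* Equip the finite-dimensional space $\mathcal T^n$ with the norm $\max_x\|F(x)\|/\varsigma(x)$. Its dual unit ball is the convex hull of the compact family of functionals $F\mapsto a^TF(x)/\varsigma(x)$ with $\|a\|=1$.

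Consider $\ell(F)=\langle F'(x^*),A^{1/2}\rangle$. A representation $\ell(F)=\sum_ja_j^TF(x^*+z_j)$ holds exactly when $(z_j,A^{-1/2}a_j)$ is a shift rule. So the dual norm of $\ell$ is $\sqrt{\Gamma_\phi}$. The minimum defining $\Gamma_\phi$ is attained with at most $n3^n+1$ nodes, and some $F$ satisfies $\|F\|\le\varsigma$ and $\ell(F)=\sqrt{\Gamma_\phi}$.

For this $F$ and $\rho=N^{-1/3}$ we have $\iota\le1+o(1)$, so (11) gives the lower bound on $N_\rho$. Rule (2) shows that $\Gamma_\phi\le\Gamma(A)$. Multiplying the map from Lemma 4 by $\min\varsigma$ gives the other inequality for $\Gamma_\phi$.

For the upper bound, run Steps 1–2 from $x^*$ on the unknown $\psi\in\mathcal P_\rho$. Take $m$ shots at each of the $3^n$ points of $\{0,\pm2\pi/3\}^n$, and interpolate in $\mathcal T$. Outside an event of probability $o(1/N)$, this estimates $\psi$ uniformly within $O(\zeta)$. It therefore gives a function $\hat\varsigma$ with $\hat\varsigma/\sqrt{1-\psi^2}\to1$ uniformly.

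Choose a shift rule with at most $n3^n+1$ nodes that minimizes $\sum_j\hat\varsigma(x+z_j)\|c_j\|_{B^{-1}}$. Allocate $N-o(N)$ shots in proportion to the terms of this sum, rounding up. Let $\hat g=\sum_jc_j\bar f_j$, where $\bar f_j$ is the sample mean at $x+z_j$.

By translation invariance, $\hat g$ is unbiased for $\nabla\psi(x)$. Writing $m_j$ for the shot counts and $\Gamma_\psi$ for the constant of $\psi$ at $x_\psi$, we have
$$\operatorname{tr}(B^{-1}\operatorname{Cov}\hat g)=\sum_j\frac{\big(1-\psi(x+z_j)^2\big)\|c_j\|_{B^{-1}}^2}{m_j}\le\frac{(1+o(1))\,\Gamma_\psi}N .$$
Since $1-\psi^2$ is bounded below, $\sum_j\|c_j\|^2/m_j=O(1/N)$. The error of $\hat g$ therefore has third moment $O(N^{-3/2})$.

The remaining steps in the proofs of Theorems 2(a) and 1 now apply to $\hat x=x-B^{-1}\hat g$, uniformly in $\psi$. Finally, $\Gamma_\psi\to\Gamma_\phi$ as $\rho\to0$, because the weights and norms in its definition converge uniformly in ratio. ∎

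Unlike Algorithm 1, this procedure has a preliminary cost exponential in $n$.

## 5 Conclusion

At a nondegenerate local minimum of a black-box variational quantum objective, the inverse Hessian determines the asymptotic number of shots required under a given variance bound. Directional shift rules attain this number, both in expectation and at each fixed confidence level, provided that curvature guides the allocation of shots. Common random numbers are not needed to learn that curvature.

The results concern unbiased, independent shots and local minima. They do not cover the biased or corrupted oracles allowed in [14], singular Hessians, or coherent access to the circuit. We have not optimized the polynomial remainders or tested the method numerically. Whether the constant in Theorem 5 can be attained after polynomially many preliminary shots remains open.

## Appendix A. Proof of Proposition 1

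Let $\lambda_i$ be the eigenvalues of $AM^{-1}$. Then $\|W\|_A^2$ has the law of $X=\sum_i\lambda_iZ_i^2$, where the $Z_i$ are independent standard normals.

All three criteria are therefore nondecreasing and homogeneous in $A$, nonincreasing in $M$, and jointly continuous in their arguments. Each is at least a positive multiple of $\max_i\lambda_i$, locally uniformly in $\delta$, so each diverges as $M$ becomes singular. Compactness of $\mathcal M$ gives attainment and continuity of the minima.

Since $\mathbb EX^2\le3(\mathbb EX)^2$, the Paley–Zygmund inequality gives $\mathbb P(X>\mathbb EX/2)\ge1/12$. Thus $Q_\delta\ge\Gamma/2$ for $\delta\le1/20$. Keeping only the term of $X$ with the largest $\lambda_i$ gives $Q_\delta\ge c'\Lambda\ln(1/\delta)$ for a universal $c'>0$.

For the upper bound, [12, Lemma 1] states that
$$\mathbb P\Big(X>\sum_i\lambda_i+2\sqrt{t\textstyle\sum_i\lambda_i^2}+2t\max_i\lambda_i\Big)\le e^{-t}.$$
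Hence $q_\delta\le2\sum_i\lambda_i+3\ln(1/\delta)\max_i\lambda_i$. Let $M$ be the average of the optimizers for $\Gamma$ and $\Lambda$. Then $\sum_i\lambda_i\le2\Gamma$ and $\max_i\lambda_i\le2\Lambda$.

If $\|v\|_1=1$, the Cauchy–Schwarz inequality gives $vv^T\preceq\operatorname{diag}(|v_i|)$. In the trigonometric case, every $M\in\mathcal M$ is thus dominated by some $\operatorname{diag}(w)\in\mathcal M$. Minimizing $\sum_iA_{ii}/w_i$ gives the formula for $\Gamma$. Likewise, $\Lambda$ is the least trace of a diagonal matrix that dominates $A$. Semidefinite duality gives the formula in (4). ∎

## Appendix B. Proof of Proposition 6

Take $N$ large enough that $\zeta\le\beta^2/128$. Call a measurement *true* if $\|g-\nabla\phi(x)\|\le\zeta$ and $\|B-\nabla^2\phi(x)\|\le\zeta$.

As in Lemma 2, each entry of $g$ and $Y$ is an unbiased average of $m$ independent terms with variance proxy $b^2+1$. Accuracy $\zeta/n$ in every entry makes the measurement true. Given the past, a measurement therefore fails to be true with probability at most
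$$2(n^2+n)\exp\Big(-\frac{N^{1/12}}{2n^2(b^2+1)}\Big).$$
Let $\mathcal E$ be the event that all measurements made, among the first $\lceil22000\beta^{-4}\rceil+K+1$, are true. A union bound gives the stated probability. We work on $\mathcal E$ and use (5) throughout.

*Step 1.* At a gradient step, $\|g\|>3\beta^2/128\ge3\zeta$. Hence
$$\phi(x-g)-\phi(x)\le-\tfrac12\|g\|^2+\zeta\|g\|\le-\tfrac16\|g\|^2\le-\beta^4/11000 .$$
In the other two cases, $\|\nabla\phi(x)\|\le\beta^2/32$. If $\lambda_{\min}(B)\le0$, Assumption 3 forces $\lambda_{\min}(\nabla^2\phi(x))\le-\beta$. Then $u^T\nabla^2\phi(x)u\le-\beta+2\zeta$, and
$$\phi(x+\beta u)-\phi(x)\le\frac{\beta^3}{32}+\frac{\beta^2}2(-\beta+2\zeta)+\frac{\beta^3}6\le-\frac{\beta^3}4 .$$

Since $|\phi|\le1$, Step 1 makes at most $22000\beta^{-4}$ moves. By Assumption 3, it ends at a point $\bar x$ with
$$\|\nabla\phi(\bar x)\|\le\beta^2/32,\qquad\nabla^2\phi(\bar x)\succeq\beta I .$$
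Under (7), it ends immediately at $\bar x=x_0$ with the same properties, and Assumption 3 is not needed.

*Step 2.* On the ball of radius $\beta/2$ around $\bar x$, the Hessian is at least $(\beta/2)I$. The minimizer $x^*$ over this ball therefore satisfies $\|x^*-\bar x\|\le\beta/16$. It is an interior point, and its Hessian is at least $\frac{15}{16}\beta I$.

Suppose the current distance $d=\|x-x^*\|$ is at most $\beta/16$. Then $(\beta/2)I\preceq B\preceq2I$, and the next distance is at most
$$\frac2\beta\Big(\zeta d+\frac{d^2}2+\zeta\Big)\le\frac{d^2+3\zeta}\beta .$$
Let $a_k$ be $2/\beta$ times the distance after $k$ steps. Then $a_0\le1/8$ and $a_{k+1}\le\max\{a_k^2,12\zeta/\beta^2\}\le1/8$. By induction,
$$a_K\le\max\{8^{-2^K},12\zeta/\beta^2\}=12\zeta/\beta^2 .$$
This gives $\|x-x^*\|\le6\zeta/\beta$.

Finally, the shots used in Steps 1–2 and those reserved in Step 3 total $O\big(n^2(\beta^{-4}+\log\log N)m\big)\le PN^{5/6}$. For $N\ge P$, the budget is therefore not exhausted. ∎
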